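# A DIMENSION-FREE WHITE NOISE APPROXIMATION FOR DENSITY ESTIMATION IN KERNEL CLASSES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Cacoullos [4] studied the kernel estimates

$$f_n(x)=\frac1{nh^p}\sum_{j=1}^nK\left(\frac{x-X_j}{h}\right)$$

of a $p$-variate density $f$. He showed that their values at finitely many continuity points are asymptotically independent and normal, with variances proportional to $f$. This is how smoothed white noise behaves. It suggests that, for every statistical purpose, the sample might be exchanged for an observation of

$$Y(\varphi)=2\sqrt n\int\varphi\sqrt f\,d\mu+\xi(\varphi),\qquad \varphi\in L_2(\mu),\tag{1.1}$$

where $\mu$ is the dominating measure and $\xi$ is standard Gaussian white noise. We call (1.1) the white noise observation of size $n$.

For a class $\mathcal F$ of densities, let $\Delta_n(\mathcal F)$ be the Le Cam distance between the two experiments. It is the least $\Delta$ such that each can be turned into the other, by a randomization not involving $f$, with total variation error at most $\Delta$ for all $f\in\mathcal F$. It bounds the difference in attainable risks for every loss with values in $[0,1]$. We ask which property of $\mathcal F$ makes $\Delta_n(\mathcal F)$ tend to zero.

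Le Cam [10] obtained Gaussian approximations under restrictions on the metric dimension of $\mathcal F$. Nussbaum [12] proved that $\Delta_n\to0$ for Hölder classes on $[0,1]$ that have order greater than $1/2$ and are bounded away from zero. Order $1/2$ is not enough [3]. Univariate Besov classes are treated in [2], rates in [14], and multinomial distributions in [5]. The proofs in [2], [5], [12] and [14] cut the sample space into cells, as do the Hungarian couplings for multivariate kernel estimates (see [6]). For multivariate regression, with errors that are Gaussian to begin with, see [15].

Our main result uses no cells and no structure of the sample space. Let $K$ be any positive definite kernel with $K(x,x)\le1$, and let $\|\cdot\|_K$ be the norm of its reproducing kernel Hilbert space. If $\|\log(f/f')\|_K\le\varepsilon$ for all $f,f'\in\mathcal F$, then

$$\Delta_n(\mathcal F)\le C\{\varepsilon(\log n)^{3/2}+n^{-1}\}\tag{1.2}$$

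with an absolute constant $C$ (Theorem 3.1). In such a class the kernel estimate $n^{-1}\sum K(\cdot,X_j)$ is sufficient, and the proof works with this statistic. The term in $\varepsilon$ is best possible apart from the logarithm.

For fixed classes, (1.2) leads to conditions on the Kolmogorov widths $d_m$ of the log-densities. Here $d_m$ is the least worst-case error of approximation by a linear space of dimension $m$.

(i) On any standard Borel space, $\Delta_n\to0$ if the log-likelihood ratios are uniformly bounded, have supremum-norm widths $O(m^{-\beta})$ with $\beta>1/2$, and have supremum norms controlled by a power of their $L_2$ norms (Theorem 3.4).

(ii) On a torus of finite or infinite dimension, $\Delta_n\to0$ for every bounded translation invariant class of continuous log-densities with $L_2$ widths $O(m^{-1/2}(\log m)^{-\gamma})$, $\gamma>5/2$ (Theorem 4.1).

(iii) Conversely, in finite dimension, let the class be closed under shrinking the moduli of Fourier coefficients and bounded in a Sobolev space of some positive order. Then $\Delta_n\to0$ forces $d_m=O(m^{-1/2}(\log m)^{1/2})$ (Theorem 4.2).

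Thus, for the classes in (iii), widths decide the question up to a power of $\log m$. We do not close that gap. For the mixed Sobolev classes, which belong to product kernels, smoothness above $1/2$ in each variable suffices whatever the value of $p$ (Theorem 4.3). Metric entropy does not decide the question: equivalence can fail for a class with the covering numbers of a parametric family (Remark 4.2).

The Gaussian vector in our proof comes from Eldan's stochastic localization [7], which was applied to the central limit theorem in [8]. The use of exchangeable pairs to bound the score of a smoothed sum follows Bonis [1]. The coupling of likelihood ratios and the splitting of the sample are as in [12], and widths were related to risks in density estimation in [9]. The main new step is Lemma 2.3. It keeps a coupling made under one density accurate under others whose samples are nearly singular to it.

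## 2. Preliminary results

The sample space is standard Borel, $\mu$ is $\sigma$-finite, and densities are positive. We use three facts from [11]. The Le Cam distance satisfies the triangle inequality, it is unchanged by reduction to a sufficient statistic, and it is the supremum of its values over finite subclasses. In particular, a white noise observation is equivalent to several independent ones whose sizes add up to its own.

In this section $C,c$ denote positive absolute constants, $n$ exceeds an absolute constant, and

$$L=\log n,\qquad s_0=n^{-2},\qquad s_1=L^{-2}.$$

We write $|\cdot|$ for Euclidean length, $\|\cdot\|_q$ for the $L_q$ norm of a random variable, and $\phi$ for the standard normal density.

LEMMA 2.1. *For $0<a\le1$ there is a function $\psi_a$ such that $(1+\psi_a)\phi$ is symmetric about $a/2$ and, for all real $t$,*

$$|\psi_a(t)|\le Ca(1+|t|),\qquad |\psi_a(t)-\psi_a(-t)-at|\le Ce^{-1/a^2}.\tag{2.1}$$

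PROOF. Put $h(t)=t\phi(t)$ and $\chi(t)=a\sum_{k\ge0}h(t+ka)$. Define $(1+\psi_a(t))\phi(t)$ to be $\chi(t)$ for $t\ge a/2$ and $\chi(a-t)$ for $t<a/2$.

Since $\int_t^\infty h=\phi(t)$, we have for $t\ge0$

$$|\chi(t)-\phi(t)|\le a\int_t^\infty|h'|\le Ca(1+t)\phi(t).$$

This gives the first bound for $t\ge a/2$. It extends to $t<a/2$ because there $\phi(a-t)/\phi(t)$ lies between $1-a(a/2-t)$ and $1$.

For $|t|\ge a/2$ the left side of the second bound vanishes, because $\chi(t)-\chi(t+a)=ah(t)$. For $|t|<a/2$ it equals $|a\sum_{k\in\mathbb Z}h(t+ka)|/\phi(t)$. By Poisson's summation formula this is at most $C\sum_{j\ge1}(j/a)e^{-2\pi^2j^2/a^2}\le Ce^{-1/a^2}$.

LEMMA 2.2. *Let $S$ be the sum of $n$ independent, identically distributed vectors $U_j$ in $\mathbb R^m$ with $|U_j|\le1$, and let $\Sigma=\operatorname{Cov}S$. Let $0<s\le s_1$, let $W\sim N(0,sI)$ be independent of the $U_j$, and put $\theta=sS+W$. Then, for every $z$,*

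$$\big\|E[\langle z,S-ES-\Sigma W\rangle\mid\theta]\big\|_L\le CL\big(\sqrt{s\langle z,\Sigma z\rangle}+|z|\big).\tag{2.2}$$

PROOF. Take independent copies $U_j'$ and set

$$D_j=U_j'-U_j,\quad a_j=\sqrt s\,|D_j|,\quad t_j=\langle W,D_j\rangle/a_j,\quad \eta_j=\langle z,D_j\rangle\psi_{a_j}(t_j),$$

with $\eta_j=0$ if $D_j=0$. Note that $a_j\le2/L$.

Consider the involution $(U_j,U_j',W)\mapsto(U_j',U_j,W-sD_j)$. It preserves the product of the law of $(U_j,U_j')$ and Lebesgue measure. It fixes $\theta$ and the component of $W$ orthogonal to $D_j$, and it sends $D_j$ to $-D_j$ and $t_j$ to $a_j-t_j$. The symmetry in Lemma 2.1 therefore gives $E[\langle z,D_j\rangle+\eta_j\mid\theta]=0$. Summing over $j$,

$$E[\langle z,S-ES\rangle\mid\theta]=E\Big[\sum\eta_j\Bigm|\theta\Big].$$

It remains to bound $\|\sum\eta_j-\langle z,\Sigma W\rangle\|_L$.

The law of $D_j$ is symmetric with covariance $2\Sigma/n$. Hence the second part of (2.1) gives

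$$\Big|\sum E[\eta_j\mid W]-\langle z,\Sigma W\rangle\Big|\le Cn|z|e^{-L^2/4}\le C|z|.$$

Given $W$, the $\eta_j$ are independent. Rosenthal's inequality with the constants of [13], applied conditionally, yields

$$\Big\|\sum(\eta_j-E[\eta_j\mid W])\Big\|_L\le C\sqrt L\,\big\|nE[\eta_1^2\mid W]\big\|_{L/2}^{1/2}+CLn^{1/L}\|\eta_1\|_L .$$

By (2.1), $|\eta_1|\le C|\langle z,D_1\rangle|(\sqrt s+|\langle W,D_1\rangle|)$. Minkowski's inequality and the moments of the normal law bound the first term by $CL\sqrt{s\langle z,\Sigma z\rangle}$. They bound the second by $CL\sqrt{Ls}\,|z|\le CL|z|$. This proves (2.2).

We now fix a density $f_0$ and a measurable map $\Phi$ into $\mathbb R^m$ with $|\Phi|\le1$, and put

$$\Lambda(u)=n\log\int e^{\langle u,\Phi\rangle}f_0\,d\mu,\qquad f_u=f_0e^{\langle u,\Phi\rangle-\Lambda(u)/n},\qquad S=\sum_{j=1}^n\Phi(X_j).$$

Under $f_u$, the vector $S$ has mean $M_u=\nabla\Lambda(u)$ and covariance $\Sigma_u=\nabla^2\Lambda(u)\le nI$. Let $\lambda$ be the measure $nf_0\,d\mu$. For $z\in\mathbb R^m$ write

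$$\bar z(x)=\Big\langle z,\Phi(x)-\int\Phi f_0\,d\mu\Big\rangle,\qquad [z]_r=\|\bar z\|_{L_r(\lambda)}.$$

For $|u|,|v|\le1$ the ratios $f_u/f_0$ lie between $e^{-2}$ and $e^2$, and so

$$c[z]_2^2\le\langle z,\Sigma_uz\rangle\le C[z]_2^2,\qquad |\langle y,(\Sigma_u-\Sigma_v)z\rangle|\le C[y]_2[z]_4[u-v]_4.\tag{2.3}$$

The last inequality is Hölder's, applied to the third central moments that make up $\nabla^3\Lambda$.

Let $\ell$ be the function $\langle u-v,\Phi\rangle$ centered under $f_v$. Then $\ell-\log(f_u/f_v)$ is a constant between $0$ and $C\int\ell^2f_v\,d\mu$. Taylor's formula gives

$$\|f_u/f_v-1-\ell\|_{L_2(\lambda)}+\big\|2(\sqrt{f_u/f_v}-1)-\ell\big\|_{L_2(\lambda)}\le C[u-v]_4^2.\tag{2.4}$$

In Lemmas 2.3 to 2.5 we assume $\varepsilon\le cL^{-3/2}$ with $c$ small. For $|g|\le\varepsilon$ and $s>0$, let $u_s$ be the maximizer in

$$V(s)=\max_u\{\langle u,M_g\rangle-\Lambda(u)-|u|^2/(2s)\},\tag{2.5}$$

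and put $w_s=g-u_s$. Then

$$u_s/s=M_g-M_{u_s}=\tilde\Sigma w_s,\tag{2.6}$$

where $\tilde\Sigma$ is the average of $\Sigma_u$ over the segment from $u_s$ to $g$. Thus $w_s=(I+s\tilde\Sigma)^{-1}g$, and

$$|u_s|\le\varepsilon,\qquad |w_s|\le\varepsilon,\qquad s[w_s]_2^2\le C\varepsilon^2.\tag{2.7}$$

Finally, let

$$A_s(\theta)=E_0\big[Se^{\langle\theta,S\rangle-s|S|^2/2}\big]\Big/E_0\big[e^{\langle\theta,S\rangle-s|S|^2/2}\big].$$

If $W\sim N(0,sI)$ is independent of $S$, Bayes' formula shows that for every $u$

$$E_u[S\mid sS+W]=A_s(u+sS+W).\tag{2.8}$$

The next lemma finds the mean of the rule for $u=0$ when the sample actually comes from $f_g$.

LEMMA 2.3. *For $|g|\le\varepsilon$ and $0<s\le s_1$,*

$$|E_gA_s(sS+W)-M_{u_s}|\le C\varepsilon L^2.$$

PROOF. For $0\le r\le1$ put $u(r)=u_s+rw_s$. Let $E^r$ refer to a sample from $f_{u(r)}$ and to

$$\theta=sM_g+s(S-M_{u(r)})+W.$$

The mean of $\theta$ does not depend on $r$. At $r=1$ we have $\theta=sS+W$. At $r=0$, by (2.6), we have $\theta=u_s+sS+W$.

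The density of $\theta$ is a mixture of normal densities with bounded centers, so we may differentiate under the integral. Its logarithmic derivative in $r$ is

$$\sigma_r=E^r[\langle w_s,S-M_{u(r)}-\Sigma_{u(r)}W\rangle\mid\theta].$$

By (2.2) and (2.7), $\|\sigma_r\|_L\le C\varepsilon L$.

Fix a unit vector $y$, write $\Sigma'=\Sigma_{u_s}$, and let

$$F(\theta)=\langle y,\;A_s(\theta)-M_{u_s}-\Sigma'(I+s\Sigma')^{-1}(\theta-sM_g)\rangle.$$

The quantity to be bounded is $E^1F$. At $r=0$, (2.8) gives

$$F=E^0[\langle(I+s\Sigma')^{-1}y,\;S-M_{u_s}-\Sigma'W\rangle\mid\theta].$$

Hence $E^0F=0$, and (2.2) gives $E^0F^2\le CL^2$. Since $|A_s|\le n$ and $|S|\le n$, we also have the crude bound $E^rF^4\le Cn^4$ for all $r$.

Put $b(r)=E^rF^2$. By Hölder's inequality,

$$|b'(r)|=|E^rF^2\sigma_r|\le\|\sigma_r\|_L\,b(r)^{1-2/L}(E^rF^4)^{1/L}\le C\varepsilon L\,(b(r)+1).$$

As $\varepsilon L\le1$, it follows that $b(r)\le CL^2$ on $[0,1]$. Therefore

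$$|E^1F|\le\int_0^1|E^rF\sigma_r|\,dr\le C\varepsilon L^2.$$

In the next two lemmas $\Theta$ is a finite set of parameters that contains $0$ and has diameter at most $\varepsilon$. We identify $u$ with $f_u$.

LEMMA 2.4. *Let $\Theta'\subset\Theta$ and $v\in\Theta$. Suppose that for all $u,u'\in\Theta'$*

$$[u-v]_4^2\le C\varepsilon L,\qquad \int_{s_0}^{s_1}\big[(I+s\Sigma_v)^{-1}(u-u')\big]_4^4\,\frac{ds}s\le C\varepsilon^2L^3.\tag{2.9}$$

*Then $\Delta_n(\Theta')\le C'\varepsilon L^{3/2}$, where $C'$ depends only on the constant in (2.9).*

PROOF. Replacing $f_0$ by a member of $\Theta'$ translates the parameters and changes the seminorms by bounded factors. We may therefore assume $0\in\Theta'$.

Let $P_0$ govern a sample from $f_0$ and an independent standard Brownian motion $W_s$ in $\mathbb R^m$. Put $\theta_s=sS+W_s$. The conditional mean of $S$ given the path of $\theta$ up to time $s$ is $A_s(\theta_s)$. By Lévy's theorem, $B_s=\theta_s-\int_0^sA_r(\theta_r)\,dr$ is a Brownian motion under $P_0$. Define

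$$\Gamma_s=\Sigma_0(I+s\Sigma_0)^{-1},\qquad G=\int_0^{s_1}\Gamma_s\,dB_s+G',$$

where $G'\sim N(0,\Gamma_{s_1})$ is independent of everything else. Since $d\Gamma_s/ds=-\Gamma_s^2$, we have $G\sim N(0,\Sigma_0)$.

For $g\in\Theta'$ define two probability measures on this space:

$$dP_g=e^{\langle g,S\rangle-\Lambda(g)}dP_0,\qquad dP_g'=e^{\langle g,G\rangle-\langle g,\Sigma_0g\rangle/2}dP_0.$$

By sufficiency, $\{P_g\}$ is equivalent to the sample. Likewise $\{P'_g\}$ is equivalent to $\{N(\Sigma_0g,\Sigma_0)\}$, and hence to white noise with drift $\sqrt{nf_0}\,(2+\bar g)$. By (2.4) and (2.9), this drift is within $C\varepsilon L$ of $2\sqrt{nf_g}$ in $L_2(\mu)$. By Pinsker's inequality it now suffices to prove that

$$\mathcal K:=E_g\log(dP_g/dP'_g)\le C\varepsilon^2L^3.$$

Write $\delta_s=u_s/s$. In (2.5) we have $V(0+)=0$ and $V'(s)=|\delta_s|^2/2$. Taking $u=g$ as a competitor gives

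$$\langle g,M_g\rangle-\Lambda(g)\le\frac12\int_0^{s_1}|\delta_s|^2ds+\frac{\varepsilon^2}{2s_1}.$$

Moreover,

$$\langle g,\Sigma_0g\rangle\le\int_0^{s_1}|\Gamma_sg|^2ds+\frac{\varepsilon^2}{s_1},\qquad E_g\langle g,G\rangle=\int_0^{s_1}\langle\Gamma_sg,M_g-E_gA_s(\theta_s)\rangle\,ds.$$

Combining these with (2.6), we obtain

$$\mathcal K\le\varepsilon^2L^2+\frac12\int_0^{s_1}|\delta_s-\Gamma_sg|^2ds+\int_0^{s_1}\langle\Gamma_sg,E_gA_s(\theta_s)-M_{u_s}\rangle\,ds.\tag{2.10}$$

Since $|\Gamma_sg|\le\varepsilon\min(n,1/s)$, Lemma 2.3 bounds the last integral by $C\varepsilon^2L^3$.

In the first integral the range $s<s_0$ contributes at most $4\varepsilon^2$, because $|\delta_s|$ and $|\Gamma_sg|$ are at most $n\varepsilon$. For $s\ge s_0$ put

$$z=(I+s\Sigma_v)^{-1}g,\qquad w^0=(I+s\Sigma_0)^{-1}g,$$

so that $\delta_s-\Gamma_sg=(w^0-w_s)/s$. From the definitions,

$$\frac{z-w_s}s+M_{g-w_s}-M_{g-z}=\int_0^1(\Sigma_{g-rz}-\Sigma_v)z\,dr,$$

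$$\frac{z-w^0}s+\Sigma_0(z-w^0)=(\Sigma_0-\Sigma_v)z.$$

Take the inner product of the first equation with $y=z-w_s$, and of the second with $y=z-w^0$. In both cases (2.3) gives

$$|y|^2/s+c[y]_2^2\le C[y]_2[z]_4\big([z]_4+[g-v]_4+[v]_4\big).$$

By (2.9), this implies $|y|^2/s\le C([z]_4^4+\varepsilon^2L^2)$. Consequently

$$|\delta_s-\Gamma_sg|^2\le\frac Cs\big([z]_4^4+\varepsilon^2L^2\big).$$

By (2.9) again, the integral of this over $[s_0,s_1]$ is at most $C\varepsilon^2L^3$, as required.

LEMMA 2.5. *From a sample, or from a white noise observation, of size at least $n/2$, one can form a set $\hat\Theta\subset\Theta$ with the following properties. It misses the true parameter with probability at most $1/n$, and it always satisfies (2.9) for some $v\in\Theta$.*

PROOF. Take $J=\lceil L\rceil$ independent parts of the data, each of size $k=\lfloor n/(2J)\rfloor$. We construct $\Theta=\Theta_0\supset\dots\supset\Theta_J=\hat\Theta$, using one part at each step. If a set becomes empty, all later ones are empty.

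At step $j$ let $v$ be the first element of $\Theta_{j-1}$ in a fixed ordering, and put

$$D=D_{j-1}=\max_{u,u'\in\Theta_{j-1}}[u-u']_4^2,\qquad R_s=(I+s\Sigma_v)^{-1},\qquad\tilde\Phi=\Phi-\int\Phi f_v\,d\mu.$$

From the $j$th part compute $T=(n/k)\sum\tilde\Phi(X_i)$ or $T=(n/\sqrt k)\,Y(\tilde\Phi\sqrt{f_v})$, according to the experiment. Expectations below are conditional on the earlier parts. In both cases (2.4) gives

$$E_uT=\Sigma_v(u-v)+Q_u,\qquad|\langle y,Q_u\rangle|\le C[y]_2D\quad(u\in\Theta_{j-1}).\tag{2.11}$$

Let $\nu_s(u)=sR_s(T-E_uT)$ and $\tau_s=C_1L\sqrt s$, where $C_1\ge1$. Retain $u$ in $\Theta_j$ if

$$\int_{s_0}^{s_1}\lambda\{x:|\overline{\nu_s(u)}(x)|>\tau_s\}\,\frac{ds}s\le1.\tag{2.12}$$

Suppose $u$ is true. For fixed $x$ and $s$, the variable $\overline{\nu_s(u)}(x)$ has the form $\langle y,T-E_uT\rangle$ with $|y|\le2s$ and $\langle y,\Sigma_vy\rangle\le s$. Its variance is at most $CLs$. It is either normal or a sum of independent centered terms bounded by $CLs\le C\sqrt s$. By Bernstein's inequality, its modulus exceeds $\tau_s$ with probability at most $n^{-4}$, if $C_1$ is large enough. By Markov's inequality, (2.12) fails with probability at most $2Ln^{-3}$. Summing over the $J$ steps gives the first assertion.

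Now let $u,u'\in\Theta_j$, and put $g=u-u'$, $z_s=R_sg$ and $e_s=sR_s(Q_u-Q_{u'})$. Then

$$|z_s|\le\varepsilon,\qquad\int_0^\infty[z_s]_2^2\,ds\le C\varepsilon^2,\qquad[e_s]_2\le CD.\tag{2.13}$$

The second bound holds because $\int_0^\infty\Sigma_vR_s^2\,ds\le I$. The third follows from (2.11) and $\langle e_s,\Sigma_ve_s\rangle\le\langle e_s,Q_u-Q_{u'}\rangle$.

Since $\nu_s(u')-\nu_s(u)=g-z_s+e_s$, there are sets $N_s$ with $\int_{s_0}^{s_1}\lambda(N_s)\,ds/s\le2$ such that

$$|\bar g-\bar z_s+\bar e_s|\le2\tau_s\quad\text{outside }N_s.\tag{2.14}$$

In particular,

$$\lambda\{|\bar g|>4\tau_s\}\le\lambda(N_s)+\tau_s^{-2}([z_s]_2^2+[e_s]_2^2).$$

Because $|\bar g|\le2\varepsilon$ and $\tau_{s_1}\ge1$, integration over the levels $4\tau_s$ yields

$$[g]_4^4\le C\tau_{s_0}^2n\varepsilon^2+C\int_{s\ge s_0,\ \tau_s\le\varepsilon}\tau_s^4\,\lambda\{|\bar g|>4\tau_s\}\frac{ds}s\le C\varepsilon^2(L^2+D^2).$$

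Thus $D_j\le C\varepsilon L+D_{j-1}/e$. As $D_0\le4\sqrt n\,\varepsilon^2$, we get $D_{J-1}\le C\varepsilon L$. This is the first part of (2.9), with the $v$ of the last step.

Finally, (2.14) and $|\bar z_s|\le2\varepsilon$ imply the pointwise bound

$$\bar z_s^4\le C(\bar g^4+\tau_s^2\bar z_s^2+\varepsilon^2\bar e_s^2+\varepsilon^41_{N_s}).$$

At the last step, integrate this against $d\lambda\,ds/s$ and use (2.13). The result is the second part of (2.9).

The last lemma is the splitting device of [12].

LEMMA 2.6. *Let $\mathcal F$ be finite and $n=n_1+n_2$. Suppose that a sample of size $n_1$ yields a subclass on which always $\Delta_{n_2}\le\beta$, and that a white noise observation of size $n_2$ yields a subclass on which always $\Delta_{n_1}\le\beta$. If each subclass misses the true density with probability at most $\alpha$, then $\Delta_n(\mathcal F)\le2(\alpha+\beta)$.*

PROOF. Keep the first $n_1$ observations and form their subclass. Its randomizations exchange the other $n_2$ observations for white noise, in either direction, with error at most $\alpha+\beta$. Then keep this white noise and use its subclass to exchange the first $n_1$ observations.

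## 3. Approximation of the sample by white noise

Let $K$ be a measurable positive definite kernel with $K(x,x)\le1$, and let $H$ be its reproducing kernel Hilbert space. Thus $\|g\|_\infty\le\|g\|_K$ for $g\in H$.

THEOREM 3.1. (*Dimension-free bound*). *There is an absolute constant $C$ with the following property. If $\log(f/f')\in H$ and $\|\log(f/f')\|_K\le\varepsilon$ for all $f,f'\in\mathcal F$, then for every $n\ge2$*

$$\Delta_n(\mathcal F)\le C\{\varepsilon(\log n)^{3/2}+n^{-1}\}.\tag{3.1}$$

PROOF. We may assume that $\mathcal F$ is finite. Since $\Delta_n\le1$, we may also assume that $n$ is large and $\varepsilon L^{3/2}$ is small.

Choose $f_0\in\mathcal F$. Let the components of $\Phi$ be an $H$-orthonormal basis of the span of the functions $\log(f/f_0)$. Then $|\Phi(x)|^2\le K(x,x)\le1$, and $\mathcal F=\{f_u:u\in\Theta\}$ with $\Theta$ as in Section 2.

Take $n_1=\lfloor n/2\rfloor$. Lemmas 2.4 and 2.5, used with $n_1$ and with $n_2$ in place of $n$, give the hypotheses of Lemma 2.6 with $\alpha\le3/n$ and $\beta\le C\varepsilon L^{3/2}$.

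Remark 3.1. The dependence on $\varepsilon$ cannot be improved. Take a space of two points, with $K$ the identity matrix. Give one point probability $1/(100n)$ or $(1+\varepsilon)/(100n)$, where $0<\varepsilon\le1$. The log-ratio has norm at most $2\varepsilon$. The two laws of the sample are within $\varepsilon/100$ in total variation, while the two laws of (1.1) are at least $3\varepsilon/100$ apart. Hence $\Delta_n\ge\varepsilon/100$ for every $n$.

For the rest of this section $f_*$ is a fixed density, $\|\cdot\|_2$ is the norm of $L_2(f_*d\mu)$, and

$$\mathcal D=\{\log(f/f'):f,f'\in\mathcal F\}.$$

THEOREM 3.2. (*Classes of any diameter*). *Suppose that every $\log(f/f_*)$, $f\in\mathcal F$, lies in $H$ and is bounded in modulus by $B$. Then (3.1) holds with*

$$\varepsilon=\sup\Big\{\|g\|_K:\ g\in\mathcal D,\ \|g\|_2^2\le C_0e^B\|g\|_K\sqrt{(\log n)/n}\Big\},\tag{3.2}$$

*where $C_0$ is absolute. In particular, $\Delta_n(\mathcal F)\to0$ if the $\log(f/f_*)$ are bounded in $H$ and*

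$$\sup\{\|g\|_K:g\in\mathcal D,\ \|g\|_2\le\delta\}=o\big((\log(1/\delta))^{-3/2}\big)\quad\text{as }\delta\to0.\tag{3.3}$$

PROOF. Let $\mathcal F$ be finite, and form $\Phi$ as before from the $\log(f/f_*)$. With data of size $k\ge n/3$, the statistics $k^{-1}\sum\Phi(X_j)$ and $Y(\Phi\sqrt{f_*})/(2\sqrt k)$ are unbiased for

$$\int\Phi\,(f/f_*)^af_*\,d\mu,$$

with $a=1$ and $a=1/2$ respectively. Their mean square errors are at most $1/k$. By the bounded differences inequality or by Gaussian concentration, the error is at most $C\sqrt{L/n}$ with probability at least $1-1/n$.

Retain the densities that agree with the statistic to this accuracy. If $f,f'$ are retained and $g=\log(f/f')$, then

$$\tfrac12e^{-B}\|g\|_2^2\le\int g\,\{(f/f_*)^a-(f'/f_*)^a\}f_*\,d\mu\le2C\|g\|_K\sqrt{L/n}.$$

So the retained class has diameter at most (3.2), and Theorem 3.1 and Lemma 2.6 apply. For the last assertion, the functions admitted in (3.2) then satisfy $\|g\|_2=O((L/n)^{1/4})$.

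THEOREM 3.3. (*Exponential families of growing dimension*). *Suppose that the $\log(f/f_*)$ are bounded in modulus by $B$ and lie in an $m$-dimensional space on which $\|g\|_\infty\le A\sqrt m\,\|g\|_2$. Then, for $n\ge2$,*

$$\Delta_n(\mathcal F)\le C(A,B)\,m(\log n)^2/\sqrt n.$$

PROOF. Let $H$ be that space with the norm $A\sqrt m\,\|\cdot\|_2$. Then $K(x,x)\le1$, and (3.2) is at most $C_0e^BA^2m\sqrt{L/n}$.

For the special case of multinomial distributions with comparable cell probabilities, Carter [5] has this bound with one logarithm fewer.

From here on, constants may depend on the class.

THEOREM 3.4. (*A condition on widths*). *Suppose that the $\log(f/f_*)$ are uniformly bounded and have widths $O(m^{-\beta})$, $\beta>1/2$, in the space of bounded measurable functions. Suppose also that $\|g\|_\infty\le C\|g\|_2^\eta$ on $\mathcal D$ for some $\eta>0$. Then $\Delta_n(\mathcal F)\to0$.*

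PROOF. Choose nested spaces $V_j$, $j\ge0$, of dimension at most $2^{j+1}$, which approximate the class uniformly to within $C2^{-j\beta}$. By John's ellipsoid theorem, $V_j$ has a Euclidean norm lying between $\|\cdot\|_\infty$ and $2^{(j+1)/2}\|\cdot\|_\infty$. Its reproducing kernel satisfies $K_j(x,x)\le1$.

Fix $1/2<b<\beta$ and put $K=c\sum_j2^{-j(2b-1)}K_j$, with $c$ chosen so that $K(x,x)\le1$. Then $\|\varphi\|_K\le C2^{jb}\|\varphi\|_\infty$ on $V_j$.

Let $g$ be a member of $\mathcal D$ or one of the $\log(f/f_*)$. Write it as its approximant in $V_J$ plus the differences of the later approximants. This gives

$$\|g\|_K\le C2^{Jb}(\|g\|_\infty+2^{-J\beta}).$$

Optimizing over $J$, we get $\|g\|_K\le C\|g\|_\infty^{1-b/\beta}$. Hence the class is bounded in $H$ and satisfies (3.3).

## 4. Case of translation invariant classes and product kernels

Let the sample space be the torus $\mathbb T^p$ with the uniform probability measure. Let $\mathcal G$ be a nonempty class of real continuous functions with mean zero, and put

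$$\mathcal F=\Big\{f_g=e^g\Big/\int e^g:\ g\in\mathcal G\Big\}.$$

We write $\hat g(k)$ for the Fourier coefficients and $d_m$ for the widths of $\mathcal G$ in $L_2$.

LEMMA 4.1. *Suppose that a translation invariant class lies within $L_2$ distance $d$ of an $m$-dimensional space. Then there is a symmetric set $Z$ of at most $2m$ frequencies such that $\sum_{k\notin Z}|\hat g(k)|^2\le2d^2$ throughout the class.*

PROOF. Let $\pi_k$ be the squared norm of the projection of the $k$th character on the complexified space. Then $\sum\pi_k=m$ and $\pi_k=\pi_{-k}$. The squared distance from the space, averaged over the translates of $g$, equals $\sum(1-\pi_k)|\hat g(k)|^2$. Take $Z=\{k:\pi_k>1/2\}$.

THEOREM 4.1. (*Sufficiency*). *Let $1\le p\le\infty$, and let $\mathcal G$ be translation invariant and bounded in $L_2$. If $d_m=O(m^{-1/2}(\log m)^{-\gamma})$ for some $\gamma>5/2$, then $\Delta_n(\mathcal F)\to0$.*

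PROOF. Apply Lemma 4.1 with $m=2^j$ and take successive differences of the unions of the resulting sets. This gives disjoint symmetric sets $Z_1\ni0,Z_2,\dots$ that carry all the Fourier coefficients of $\mathcal G$, with

$$|Z_j|\le C2^j,\qquad\sum_{k\in Z_j}|\hat g(k)|^2\le C2^{-j}j^{-2\gamma}\quad(g\in\mathcal G).$$

Fix $0<\eta<2\gamma-5$. Let $K(x-y)$ have Fourier coefficient $c2^{-j}j^{-1-\eta}$ on $Z_j$, and zero elsewhere. These coefficients are summable, and we choose $c$ so that $K(0)\le1$. Then

$$\|g\|_K^2=c^{-1}\sum_j2^jj^{1+\eta}\sum_{k\in Z_j}|\hat g(k)|^2.$$

Thus $\mathcal G$ is bounded in $H$, and hence uniformly bounded. Since $H$ contains the constants, the $\log f_g$ are bounded in $H$ too.

If $g\in\mathcal D$ and $\|g\|_2\le\delta$, the inner sums are at most $\min(\delta^2,C2^{-j}j^{-2\gamma})$. Splitting the series at $2^j=1/\delta$ gives $\|g\|_K^2=O((\log(1/\delta))^{2+\eta-2\gamma})$. This is (3.3), with $f_*=1$.

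Call $\mathcal G$ *solid* if, together with $g$, it contains every real continuous $g'$ with $|\hat g'(k)|\le|\hat g(k)|$ for all $k$. A solid class is translation invariant.

THEOREM 4.2. (*Necessity*). *Let $p<\infty$. Suppose that $\mathcal G$ is solid and that $\sum|k|^{2\eta}|\hat g(k)|^2$ is bounded on $\mathcal G$ for some $\eta>0$. If $\Delta_n(\mathcal F)\to0$, then*

$$d_m=O(m^{-1/2}(\log m)^{1/2}).$$

PROOF. Let $\mathcal G_n$ consist of the members of $\mathcal G$ that have only frequencies $|k|\le n^{1/\eta}$ and satisfy $\|g\|_2\le n^{-1/2}$ and $\|g\|_\infty\le n^{-1/4}$. This class is translation invariant and contains $0$. All $o(1)$ terms below are uniform over $\mathcal G_n$.

The Lipschitz constants in $\mathcal G_n$ are bounded by a power of $n$. Round the observations to a grid of mesh $n^{-A}$, with $A$ a large integer. Spreading them uniformly over their cells restores the law of the sample up to $o(1)$. The rounded sample $\tilde X$ takes at most $e^{Cn\log n}$ values. By hypothesis, some randomization of it produces a $Y$ whose law is within $o(1)$ of (1.1).

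Let $\rho_g$ be the likelihood ratio of $\tilde X$ with respect to $g=0$, and put $h_g=2\sqrt n(\sqrt{f_g}-1)$. By Taylor's formula,

$$\|h_g-\sqrt n\,g\|_2=o(1),\qquad E_0\rho_g^2\le\Big(\int f_g^2\Big)^n\le e^{\|h_g\|_2^2}+o(1).\tag{4.1}$$

By a maximal coupling, alter the randomization so that $\xi=Y-2\sqrt n$ is exactly white noise when $g=0$. The output changes with probability $o(1)$ under $g=0$. By (4.1) and the Schwarz inequality, the same is true under every $g\in\mathcal G_n$.

Let $\rho_g'=\exp\{\xi(h_g)-\|h_g\|_2^2/2\}$. Then $E_0\rho_g'^2=e^{\|h_g\|_2^2}$, and this is also the mean of $\rho'_g$ under (1.1) with $f=f_g$. On the other hand, $E_0\rho_g\rho_g'$ is the mean of $\rho_g'$ when $Y$ is produced from a sample from $f_g$. Truncating $\rho'_g$ at a slowly growing level, we find

$$E_0\rho_g\rho_g'\ge e^{\|h_g\|_2^2}-o(1).$$

With (4.1), this gives $E_0(\rho_g-\rho_g')^2=o(1)$.

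It follows that $\xi(h_g)$ differs from a function of $\tilde X$ by a quantity tending to zero in probability. So the difference of two conditionally independent copies of $\xi(h_g)$ tends to zero in probability. Their fourth moments are bounded, and hence

$$E_0\operatorname{Var}(\xi(h_g)\mid\tilde X)=o(1).\tag{4.2}$$

The conditional mean of a standard normal variable on an event of probability $\pi$ is at most $\sqrt{2\log(1/\pi)}$. Therefore $E_0[\xi(\varphi)\mid\tilde X]=\langle b,\varphi\rangle$ for a random $b\in L_2$, and $E_0\|b\|_2^2$ is at most twice the entropy of $\tilde X$. The operator $\Gamma=E_0(b\otimes b)$ thus satisfies $0\le\Gamma\le I$ and has trace at most $Cn\log n$.

Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalues above $1/2$. Then $\dim V\le Cn\log n$, and

$$\operatorname{dist}(\varphi,V)^2\le2\langle\varphi,(I-\Gamma)\varphi\rangle=2E_0\operatorname{Var}(\xi(\varphi)\mid\tilde X).$$

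By (4.1), (4.2) and Lemma 4.1, there is a symmetric set $Z$ with $|Z|\le Cn\log n$ and

$$\sum_{k\notin Z}|\hat g(k)|^2=o(1/n)\qquad(g\in\mathcal G_n).\tag{4.3}$$

We claim that, for large $n$, this sum is at most $2/n$ on all of $\mathcal G$. Suppose that some $g$ violates the claim. Its frequencies beyond $n^{1/\eta}$ contribute only $O(n^{-2})$. Delete these and the frequencies in $Z$, and scale what remains down to norm $n^{-1/2}$. Now attach independent random signs to the pairs $\pm k$. Hoeffding's inequality on a grid of polynomial size shows that some choice of signs gives supremum norm $O(\sqrt{(\log n)/n})$. By solidity the resulting function lies in $\mathcal G_n$, contradicting (4.3).

Hence $d_m\le\sqrt{2/n}$ whenever $n$ is large and $m\ge Cn\log n$. This is the assertion.

The Fourier coefficients of a product kernel $K_1(x_1)\cdots K_p(x_p)$ factor over the coordinates, and the corresponding classes are those of mixed smoothness.

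THEOREM 4.3. (*Product kernels*). *Let $p<\infty$, $R>0$, $\beta_1,\dots,\beta_p>0$ and $\kappa(k)=\prod_i(1+|k_i|)^{-2\beta_i}$. Let $\mathcal G$ consist of the real continuous $g$ with mean zero and*

$$\sum_k|\hat g(k)|^2/\kappa(k)\le R^2.\tag{4.4}$$

*Then $\Delta_n(\mathcal F)$ tends to zero if $\min\beta_i>1/2$, and does not if $\min\beta_i<1/2$.*

PROOF. The class is solid, and $d_m^2/R^2$ is the $(m+1)$st largest of the $\kappa(k)$, $k\ne0$. If $\min\beta_i>1/2$, then $\sum\kappa(k)^r<\infty$ for some $r<1$. Hence $d_m=O(m^{-1/(2r)})$, and Theorem 4.1 applies. If $\beta=\min\beta_i<1/2$, the frequencies on one axis give $d_m\ge cm^{-\beta}$, and Theorem 4.2 applies with $\eta=\beta$.

Remark 4.1. The same proof treats (4.4) for any even positive $\kappa$ that decays at least like a power of $|k|$. Equivalence holds if $\sum\kappa^r<\infty$ for some $r<1$, and it fails if $\sum\kappa^r=\infty$ for some $r>1$. The dividing exponent $r=1$ corresponds to absolute integrability of the Fourier transform of the kernel, the condition imposed for uniform consistency in [4, Theorem 3.3]. The positive half also holds for $p=\infty$. An example is $\kappa(k)=\prod_{i:k_i\ne0}(i|k_i|)^{-2\beta}$ with $\beta>1/2$.

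Remark 4.2. On the circle, let $\mathcal G$ consist of the functions $a\cos(2\pi kx+t)$ with $k\ge1$, $|a|\le k^{-1/4}$ and $t$ real. The densities are bounded above and away from zero. The class is covered by $O(\delta^{-6})$ balls of radius $\delta$ in the supremum norm, as a smooth compact family with six parameters would be. It is also solid and satisfies the Sobolev bound with $\eta=1/4$. However, it contains $2m$ orthogonal functions of norm $cm^{-1/4}$, so $d_m\ge c'm^{-1/4}$. By Theorem 4.2, the sample is not asymptotically equivalent to the white noise observation (1.1).
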